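\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\oh}{\mathrm{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A sharp growth threshold for the convergence rate\\
of a generalized Nesterov system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far strong convexity can be relaxed for the system
$\ddot x+rt^{-\alpha}\dot x+\nabla f(x)=0$ with $r>0$ and $0<\alpha<1$.
Tabei--Tanaka (2026) proved the rate
$\Oh(\exp(-\frac23\frac{r}{1-\alpha}t^{1-\alpha}))$ for strongly convex $f$
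and proposed weakening this hypothesis.
We consider differentiable convex functions on $\R^n$ with
$f(x)-f_*\ge\frac\mu2\|x-x_*\|^2[\log(\e+1/\|x-x_*\|)]^{-\beta}$.
For $n\ge5$, we show that the rate holds for all such functions and all solutions
if and only if $\beta<(3\alpha-1)/(1-\alpha)$.
Thus, in these dimensions, quadratic growth suffices exactly when $\alpha>1/3$.
For $n\ge5$ and $(3\alpha-1)/(1-\alpha)\le\beta<2\alpha/(1-\alpha)$,
we also find the second term of the worst-case exponent, including its constant.
It is attained by a single convex $\mathrm C^1$ function whose gradient is
locally Lipschitz except at the minimizer.
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be a differentiable convex function with a minimizer $x_*$
and minimum value $f_*$.
We ask how fast $f(x(t))-f_*$ decays along a continuous-time model of a momentum method.

Nesterov's accelerated gradient method (NAG) is modeled by
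$\ddot x+(r/t)\dot x+\nabla f(x)=0$.
For strongly convex $f$, this system has the rate $\Oh(t^{-2r/3})$ \cite{SBC,ACPR}.
Aujol--Dossal--Rondepierre \cite{ADR19} showed that the power $2r/3$ is optimal,
and that the bound needs only convexity and quadratic growth around a unique minimizer.

Our subject is the generalized NAG system
\begin{equation}
\ddot x+a(t)\dot x+\nabla f(x)=0,\qquad
a(t)=\frac r{t^\alpha}\quad(r>0,\ 0<\alpha<1).
\label{eq:ode}
\end{equation}
Put $A(t)=\frac r{1-\alpha}t^{1-\alpha}$, so that $\dot A=a$.
Improving on \cite{CLS,TT25}, Tabei--Tanaka \cite{TT26} proved
\begin{equation}
f(x(t))-f_*=\Oh\bigl(\e^{-\frac23A(t)}\bigr)
\label{eq:rate}
\end{equation}
for every differentiable strongly convex $f$.
Their Lyapunov function contains the quantity
\begin{equation}
f(x)-f_*-\tfrac19(a^2+3\dot a)\|x-x_*\|^2 .
\label{eq:quantity}
\end{equation}
They note that its non-negativity rests on strong convexity,
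and they leave the relaxation of this hypothesis as a problem.

Quadratic growth is the natural substitute.
It makes \eqref{eq:quantity} non-negative for large $t$, and it suffices for the damping $r/t$.
Moreover, Attouch--Cabot \cite{AC} studied general vanishing damping under this condition
and obtained bounds $\Oh(\e^{-mA(t)})$ in which the limiting value of $m$ is $2/3$.
One may therefore expect \eqref{eq:rate} to survive for every $\alpha$.
We show that it does not, and we locate the threshold on the following scale.

\begin{dfn}[Growth classes]
For $\mu>0$ and $\beta\in\R$, let
\[
\psi(s)=\frac\mu2\,s^2\,[\log(\e+1/s)]^{-\beta}\quad(s>0),\qquad\psi(0)=0 .
\]
The class $\mathcal G_{\mu,\beta}(\R^n)$ consists of the differentiable convex functions
$f:\R^n\to\R$ having a minimizer $x_*$ such that
$f(x)-f_*\ge\psi(\|x-x_*\|)$ for all $x\in\R^n$.
\end{dfn}

The classes increase with $\beta$.
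The case $\beta=0$ is quadratic growth, and it contains the differentiable
$\mu$-strongly convex functions.
Define
\begin{equation}
M(t)=\mu\Bigl(\frac{A(t)}3\Bigr)^{-\beta},\qquad
h(t)=\frac{a(t)^2}{M(t)},\qquad
B(t)=\frac8{81}\int_1^ta(s)h(s)\,\dd s .
\label{eq:B}
\end{equation}
Then $h$ is a constant multiple of $t^{-\nu}$ with $\nu=2\alpha-\beta(1-\alpha)$.
Hence $h\to0$ exactly when $\beta<2\alpha/(1-\alpha)$,
and $B$ is bounded exactly when $\beta<\beta_*$, where
\[
\beta_*=\frac{3\alpha-1}{1-\alpha}.
\]

In this paper, we prove that for $n\ge5$ and $\beta_*\le\beta<2\alpha/(1-\alpha)$
the worst-case rate on $\mathcal G_{\mu,\beta}(\R^n)$ is
\begin{equation}
\exp\Bigl(-\frac23A(t)+(1+\oh(1))B(t)\Bigr)
\label{eq:main}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
It follows that, for $n\ge5$, the rate \eqref{eq:rate} holds on the whole class
if and only if $\beta<\beta_*$ (Theorem~\ref{thm:threshold}).
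For example, under quadratic growth with $\alpha=1/3$ and $n\ge5$, the worst case is
\[
t^{\frac{8r^3}{81\mu}+\oh(1)}\,\e^{-rt^{2/3}},
\]
whereas strong convexity gives $\Oh(\e^{-rt^{2/3}})$.

The upper bound holds in every dimension.
It is a time-dependent version of the Lyapunov argument for constant damping
in \cite{ADR23}, which also underlies \cite{TT26}.
The main contribution is the lower bound.
We prescribe a trajectory and recover $f$ by convex interpolation,
as is done in performance estimation \cite{THG}.
The closest constructions known to us are the mixtures of spirals of
Pokutta--Stellato \cite{PS} and Pasechnyuk-Vilensky--Tak\'a\v c \cite{PT}.
The latter use nearly conical potentials to approach the leading exponent
for constant damping and strongly convex functions,
in a dimension that may depend on the accuracy.
Here a second-order term must be captured by one function in a fixed dimension.
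We achieve this by tilting the plane of a single spiral in short bursts.
The idea is inspired by Whitney's function that is non-constant
on an arc of critical points \cite{Whi}.

As in \cite{TT26}, a solution means a $\mathrm C^2$ solution $x:(0,\infty)\to\R^n$
with no condition on its initial data, and $\nabla f$ need not be Lipschitz continuous.
We normalize $x_*=0$ and $f_*=0$.

\section{Dynamical system $\ddot x+\frac r{t^\alpha}\dot x+\nabla f=0$: upper bound}

Assume $\beta<2\alpha/(1-\alpha)$, so that $\dot B=\oh(a)$ and $B=\oh(A)$.
Fix $\eta\in(0,1)$ and put
\[
\lambda=\tfrac23a-(1+\eta)\dot B,\qquad
k=a-\tfrac12\lambda,\qquad
\ell=(a-\lambda)k-\dot k .
\]
We use the function
\begin{equation}
W(t)=f(x)-\frac{\lambda k+2\dot k}4\|x\|^2+\frac12\|\dot x+kx\|^2 .
\label{eq:W}
\end{equation}
If $\dot B$ is deleted from $\lambda$, then $\e^{2A/3}W$ is the Lyapunov function of \cite{TT26}.

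\begin{lem}\label{lem:derivative}
Let $f\in\mathcal G_{\mu,\beta}(\R^n)$ and let $x$ solve \eqref{eq:ode}.
Then, for large $t$,
\begin{equation}
\dot W+\lambda W\le-\frac4{27}ah\Bigl((1+\eta)f(x)-(1+\oh(1))\frac M2\|x\|^2\Bigr).
\label{eq:Wdot}
\end{equation}
\end{lem}

\begin{proof}
We have $W=f+\frac12\|\dot x\|^2+k\ip x{\dot x}+\frac\ell2\|x\|^2$.
Differentiate and use \eqref{eq:ode}.
The terms in $\|\dot x\|^2$ and $\ip x{\dot x}$ cancel by the choice of $k$ and $\ell$, leaving
\[
\dot W+\lambda W=-k\bigl(\ip{\nabla f}x-f\bigr)-(k-\lambda)f+\tfrac12(\dot\ell+\lambda\ell)\|x\|^2 .
\]
For large $t$, the first term is non-positive by convexity.
Also $k-\lambda=\frac4{27}(1+\eta)ah$.
Since $1/t=\oh(a)$, we have $\ell\sim\frac29a^2$ and $\dot\ell=\oh(a^3)$.
Thus $\frac12(\dot\ell+\lambda\ell)\sim\frac2{27}a^3=\frac2{27}ahM$, which gives \eqref{eq:Wdot}.
\end{proof}

\begin{lem}\label{lem:conditional}
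In the setting of Lemma~\ref{lem:derivative}, suppose that there is $\zeta>2/3$ such that
\begin{equation}
\frac M2\|x\|^2\le\Bigl(1+\frac\eta2\Bigr)f(x)+\e^{-\zeta A}
\label{eq:along}
\end{equation}
for large $t$. Then $f(x(t))=\Oh(\e^{-\frac23A+(1+\eta)B})$.
\end{lem}

\begin{proof}
Let $\mathcal E=\e^{\frac23A-(1+\eta)B}W$.
By \eqref{eq:Wdot}, \eqref{eq:along} and $B\ge0$,
we have $\dot{\mathcal E}\le ah\,\e^{-(\zeta-2/3)A}$ for large $t$.
The right-hand side is integrable, so $\mathcal E$ is bounded above.
The coefficient $(\lambda k+2\dot k)/4$ in \eqref{eq:W} is $\Oh(a^2)=\oh(M)$.
Hence \eqref{eq:along} gives $W\ge\frac12f(x)-\e^{-\zeta A}$ for large $t$, and the claim follows.
\end{proof}

\begin{thm}\label{thm:upper}
Let $n\ge1$, $\beta<2\alpha/(1-\alpha)$ and $f\in\mathcal G_{\mu,\beta}(\R^n)$.
For every solution of \eqref{eq:ode} and every $\eta\in(0,1)$,
\[
f(x(t))-f_*=\Oh\bigl(\e^{-\frac23A(t)+(1+\eta)B(t)}\bigr).
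\]
\end{thm}

\begin{proof}
We verify \eqref{eq:along}.
First let $\beta\ge0$, and choose $c>0$ with $(1+2c)^\beta\le1+\eta/2$.
Let $t$ be large.
If $\|x\|\ge\e^{-(1+c)A/3}$, then $\log(\e+1/\|x\|)\le(1+2c)A/3$,
so $\frac M2\|x\|^2\le(1+\eta/2)f(x)$.
Otherwise $\frac M2\|x\|^2\le\e^{-(2+c)A/3}$.
This proves the theorem for $\beta\ge0$.

If $\beta<0$, then $f\in\mathcal G_{\mu,0}(\R^n)$.
The case already proved gives $\|x\|^2\le2f(x)/\mu\le\e^{-(2/3-\oh(1))A}$.
So $\log(\e+1/\|x\|)\ge(1-\oh(1))A/3$ whenever $x\ne0$,
and $f(x)\ge(1-\oh(1))\frac M2\|x\|^2$.
Again \eqref{eq:along} holds.
\end{proof}

\section{Dynamical system $\ddot x+\frac r{t^\alpha}\dot x+\nabla f=0$: lower bound}

Now assume $\beta_*\le\beta<2\alpha/(1-\alpha)$, that is, $0<\nu\le1-\alpha$.

We first describe the idea.
The proof of Theorem~\ref{thm:upper} loses little only if
$\ip{\nabla f}x$, $f$ and $\frac M2\|x\|^2$ nearly agree along the trajectory.
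We take $x=(z,w)\in\mathbb C^2\times\R\cong\R^5$.
The slow coordinate $w$ accounts for almost all of $\|x\|$.
The coordinate $z$ rotates very fast on a tiny circle, where $f$ is almost a cone,
and accounts for almost all of the energy.
Under a central force, its angular momentum would decay exactly like $\e^{-A}$,
which is too fast.
We therefore increase it in short bursts.
During each burst we tilt the plane of rotation,
which separates successive turns enough to make the required force compatible with convexity.

\medskip\noindent\textit{The smooth profiles.}
For $t\ge3$, define
\begin{gather*}
\varepsilon=\frac1{\log t},\qquad\sigma=t^{-\nu/4},\qquad
H=\int_3^t\varepsilon\dot B\,\dd s,\qquad\Lambda=\tfrac32(B-H),\\
K=\e^{-\frac23A+B-2H},\qquad S=\e^{-\frac32H},\qquad
\rho=\frac KS,\qquad\Omega=\frac S{\sqrt K},\qquad
w=\sqrt{\frac{2(1-\varepsilon)K}M}.
\end{gather*}
These functions satisfy
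\begin{equation}
\rho^2\Omega^2=K,\qquad\rho\Omega^2=S,\qquad\e^A\rho^2\Omega=\e^\Lambda,\qquad
\dot\Lambda=\tfrac4{27}(1-\varepsilon)ah>0 .
\label{eq:profiles}
\end{equation}
Since $\dot B$ is at least a constant multiple of $1/t$, we have $H\to\infty$ and $H=\oh(B)$.
In particular $S\to0$.
On the other hand, $S=\e^{-\oh(A)}$, so $\rho/S$ and $1/\Omega$ decay faster than every power of $t$.

\medskip\noindent\textit{The bursts.}
Let $\xi(t)=\int_3^t\sigma\Omega\,\dd s$, and define $t_j$ by $A(t_j)/\sigma(t_j)=j$.
Put $\xi_j=\xi(t_j)$ and $\Delta_j=\Lambda(t_{j+1})-\Lambda(t_j)$.
Since $t_j$ is a constant multiple of a power of $j$,
\begin{equation}
A(t_{j+1})-A(t_j)\asymp\sigma(t_j),\qquad
\Delta_j\asymp h(t_j)\sigma(t_j)\asymp\sigma(t_j)^5,\qquad
\xi_{j+1}-\xi_j\to\infty .
\label{eq:grid}
\end{equation}
Fix $j_0$ such that $t_{j_0}\ge3$ and $\xi_{j+1}-\xi_j\ge1$ for all $j\ge j_0$.
With sums over $j\ge j_0$, define $q>0$ and $y$ by
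\[
q^2=\frac12\sum_j\Delta_j\sech^2(\xi-\xi_j),\qquad
y=\Lambda(t_{j_0})+\frac12\sum_j\Delta_j\bigl(1+\tanh(\xi-\xi_j)\bigr)-\Lambda .
\]
Then put
\[
\omega=\Omega\e^y,\qquad\kappa=\frac{\dot\xi}\omega=\sigma\e^{-y},\qquad b=\kappa q^2,\qquad
\theta=\int_3^t\omega\,\dd s,\qquad\phi=\int_3^tq\omega\,\dd s .
\]
A prime denotes $\dd/\dd\theta=\omega^{-1}\dd/\dd t$.
From $\dot y=\dot\xi q^2-\dot\Lambda$ and \eqref{eq:profiles}, we get
\begin{equation}
\dot y=b\omega-\dot\Lambda,\qquad
\frac{\dd}{\dd t}\log(\e^A\rho^2\omega)=b\omega .
\label{eq:momentum}
\end{equation}

\begin{lem}\label{lem:bursts}
As $t\to\infty$ and $i\to\infty$,
\begin{gather}
|y|+q^2=\Oh(h\sigma),\qquad|q'|+|q''|=\Oh(\sigma q),\qquad|b|+|b'|=\Oh(\sigma q^2),
\label{eq:small}\\
\phi(t_{i+1})-\phi(t_i)=\Oh\bigl(\sigma(t_i)^{3/2}\bigr).
\label{eq:tilt}
\end{gather}
\end{lem}

\begin{proof}
For $t\in[t_i,t_{i+1}]$, we have $|\xi-\xi_j|\ge|i-j|-1$.
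By \eqref{eq:grid}, $\Delta_j\le C(1+|i-j|)^C\Delta_i$ with a constant $C$.
Using $\Lambda(t_i)=\Lambda(t_{j_0})+\sum_{j<i}\Delta_j$ and the exponential tails
of $\sech$ and $\tanh$, we find that $|y|$ and $q^2$ are
$\Oh(\sum_j\Delta_j\e^{-2|i-j|})=\Oh(\Delta_i)$.
This is the first bound.

The first two derivatives of $\sech^2$ are bounded by a multiple of $\sech^2$.
So the first two $\xi$-derivatives of $q$ are $\Oh(q)$.
Furthermore $\dd/\dd\theta=\kappa\,\dd/\dd\xi$, where $\kappa\sim\sigma$ and
$\kappa'/\kappa=(\dot\sigma/\sigma+\dot\Lambda)/\omega-b=\Oh(1)$.
This proves the rest of \eqref{eq:small}.

Finally, $q\le\sum_j\sqrt{\Delta_j}\sech(\xi-\xi_j)$, and the integral of
$\sech(\xi-\xi_j)$ over $[\xi_i,\xi_{i+1}]$ is $\Oh(\e^{-|i-j|})$.
As $\dd\phi=q\,\dd\xi/\kappa$, the increment of $\phi$ is
$\Oh(\sqrt{\Delta_i}/\sigma(t_i))$, which is \eqref{eq:tilt}.
\end{proof}

\noindent\textit{The trajectory.}
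We give $\mathbb C^2$ its real Euclidean inner product and set
\[
u=\e^{\ii\theta}(\cos\phi,\sin\phi),\qquad
v=\e^{\ii\theta}(-\sin\phi,\cos\phi),\qquad
x=(z,w)=(\rho u,w).
\]
The vectors $u,\ii u,v,\ii v$ are orthonormal, and
\[
u'=\ii u+qv,\qquad v'=\ii v-qu,\qquad u''=-(1+q^2)u+q'v+2q\,\ii v .
\]
If $x$ is to solve \eqref{eq:ode}, the gradient along it must be
$g=(g_z,\gamma):=-\ddot x-a\dot x$.
Put $R=\rho\omega^2=S\e^{2y}$.
By \eqref{eq:momentum}, $\ddot z+a\dot z=(\ddot\rho+a\dot\rho)u+R(bu'+u'')$. Hence
\begin{equation}
g_z=Pu-R\bigl[b\,\ii u+(bq+q')v+2q\,\ii v\bigr],\qquad
P=R(1+q^2)-\ddot\rho-a\dot\rho .
\label{eq:gz}
\end{equation}
The intended function values and the associated convexity gap are
\[
F(t)=\int_t^\infty a\|\dot x\|^2\,\dd s-\frac12\|\dot x(t)\|^2,\qquad
\delta=\ip gx-F .
\]
They satisfy $\dot F=\ip g{\dot x}$ and $\dot\delta=\ip{\dot g}x$.

Below, $X\simeq Y$ means that $X/Y=1+\Oh(t^{-c})$ for some $c>0$.
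Errors of this size are negligible compared with $\varepsilon$.

\begin{lem}\label{lem:asymptotics}
For $k=1,2,3$, we have $\rho^{(k)}\simeq(-\frac23a)^k\rho$ and $w^{(k)}\simeq(-\frac13a)^kw$.
Moreover,
\begin{gather}
\gamma\simeq\tfrac29a^2w,\qquad\dot\gamma\simeq-\tfrac2{27}a^3w,\qquad
\gamma w\simeq\tfrac49(1-\varepsilon)hK,\label{eq:gamma}\\
P=S(1+\Oh(h\sigma)),\qquad\|g_z\|=S(1+\Oh(h\sigma)),\label{eq:slope}\\
F-K\simeq\bigl(\tfrac49-\tfrac23\varepsilon\bigr)hK,\qquad
\delta\simeq\tfrac29\varepsilon hK,\qquad
\psi(\|x\|)\simeq(1-\varepsilon)K .\label{eq:values}
\end{gather}
In particular, $\delta>0$ and $\psi(\|x\|)<K<F$ for large $t$.
\end{lem}

\begin{proof}
We have $\dot\rho/\rho\simeq-\frac23a$ and $\dot w/w\simeq-\frac13a$.
The first two derivatives of these quotients are $\Oh(a/t)$ and $\Oh(a/t^2)$,
and $1/t=\Oh(at^{\alpha-1})$.
This gives the formulas for $\rho^{(k)}$ and $w^{(k)}$.
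Then \eqref{eq:gamma} follows from $\gamma=-\ddot w-a\dot w$ and $a^2w^2=2(1-\varepsilon)hK$.
The estimates \eqref{eq:slope} follow from \eqref{eq:gz} and \eqref{eq:small},
because the part of $g_z$ orthogonal to $u$ is $\Oh(Sq)$.

Next, for some $c>0$,
\[
\|\dot x\|^2=\dot\rho^2+K\e^{2y}(1+q^2)+\dot w^2
=K+\bigl(\tfrac29(1-\varepsilon)+\Oh(t^{-c})\bigr)hK .
\]
The definition of $K$ gives $aK=-\frac32\dot K+\frac4{27}(1-2\varepsilon)ahK$.
If $p$ is one of $h$, $\varepsilon h$, $t^{-c}h$, then
$\frac{\dd}{\dd t}(pK)\simeq-\frac23apK$, so $\int_t^\infty apK\,\dd s\simeq\frac32pK$.
Therefore, after decreasing $c$ if necessary,
\[
\int_t^\infty a\|\dot x\|^2\,\dd s
=\tfrac32K+\bigl(\tfrac29(1-2\varepsilon)+\tfrac13(1-\varepsilon)+\Oh(t^{-c})\bigr)hK .
\]
Subtracting $\frac12\|\dot x\|^2$ gives the formula for $F$.
The formula for $\delta$ then follows from
\[
\ip gx=P\rho+\gamma w=K+\bigl(\tfrac49(1-\varepsilon)+\Oh(t^{-c})\bigr)hK .
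\]
Finally, $\|x\|\simeq w$ and $\log(\e+1/\|x\|)\simeq A/3$.
So $\psi(\|x\|)\simeq\frac M2w^2=(1-\varepsilon)K$.
\end{proof}

The next lemma is the core of the proof.
It shows that the data $(x,F,g)$ are compatible with convexity.

\begin{lem}\label{lem:interpolation}
There is $T$ such that $\ip{\dot g(t)}{\dot x(t)}>0$ for $t\ge T$, and
\[
D(t,\tau):=F(\tau)-F(t)-\ip{g(t)}{x(\tau)-x(t)}>0
\]
for all distinct $t,\tau\ge T$.
\end{lem}

\begin{proof}
Let $m=\min\{t,\tau\}$ and $d=|A(\tau)-A(t)|$.
We take $m$ large, and all error terms are uniform as $m\to\infty$.
Note that
\begin{equation}
D(t,\tau)=F(\tau)+\delta(t)-\ip{g(t)}{x(\tau)}.
\label{eq:D}
\end{equation}

\smallskip\noindent\textit{Case 1: $d\ge8\log\log m$.}
Here $\e^{-d/4}\le\varepsilon(m)^2$.
For large times,
\[
\dot K/K\le-\tfrac35a,\quad\dot w/w\le-\tfrac14a,\quad
\dot\gamma/\gamma\le-\tfrac14a,\quad-ah\le\dot S/S\le0,\quad0<\gamma w\le hK .
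\]
Thus $\gamma(t)w(\tau)\le(\varepsilon^2hK)(m)$, and \eqref{eq:D} yields
\[
D(t,\tau)\ge F(\tau)+\delta(t)-\|g_z(t)\|\rho(\tau)-(\varepsilon^2hK)(m).
\]
If $\tau<t$, then \eqref{eq:slope} gives
$\|g_z(t)\|\rho(\tau)\le K(\tau)+\oh((hK)(\tau))$.
By \eqref{eq:values}, $D\ge(\frac49-\oh(1))(hK)(\tau)>0$.

If $\tau>t$, then $\|g_z(t)\|\rho(\tau)\le\e^{h(t)(1+d)}K(\tau)$.
Since $F(\tau)>K(\tau)$,
\[
\|g_z(t)\|\rho(\tau)-F(\tau)
\le h(t)(1+d)\,\e^{h(t)(1+d)}\e^{-3d/5}K(t)\le C\e^{-d/4}(hK)(t)
\]
with an absolute constant $C$.
Hence $D\ge\delta(t)-(C+1)(\varepsilon^2hK)(t)$, which is positive by \eqref{eq:values}.

\smallskip
In the remaining cases $d<8\log\log m$.
Let $I$ be the interval between $t$ and $\tau$, and put
$\Theta=\theta(\tau)-\theta(t)$ and $\Phi=\phi(\tau)-\phi(t)$.
On $I$, the functions $\sigma$ and $R$ vary by a factor $1+\oh(1)$,
and $\rho$ varies by a factor at most $\e^d\le(\log m)^8$.
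By \eqref{eq:grid}, $I$ meets $\Oh(1+d/\sigma(m))$ of the intervals $[t_j,t_{j+1}]$.
So \eqref{eq:tilt} and $q>0$ give
\begin{equation}
0<|\Phi|=\Oh\bigl(\sigma(m)^{1/2}\log\log m\bigr)=\oh(1).
\label{eq:Phi}
\end{equation}
Also, by \eqref{eq:momentum},
\begin{equation}
\dot R/R=\dot S/S-2\dot\Lambda+2b\omega .
\label{eq:R}
\end{equation}

\smallskip\noindent\textit{Case 2: $d<8\log\log m$ and $|\Theta|\le1$.}
Differentiating \eqref{eq:gz} and using \eqref{eq:small} and \eqref{eq:R}, we obtain
\[
\dot g_z=R\omega(\ii u+\oh(1)),\qquad\dot z=\rho\omega(\ii u+\oh(1)).
\]
For $s_1,s_2\in I$, we have $\ip{\ii u(s_1)}{\ii u(s_2)}\ge\cos1\cos\Phi\ge1/2$.
Also $\dot\gamma(s_1)\dot w(s_2)>0$.
Therefore $\ip{\dot g(s_1)}{\dot x(s_2)}>0$.
Taking $s_1=s_2$ proves the first assertion of the lemma. Moreover,
\[
D(t,\tau)=\int_t^\tau\!\int_t^{s_2}\ip{\dot g(s_1)}{\dot x(s_2)}\,\dd s_1\,\dd s_2>0 .
\]

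\smallskip\noindent\textit{Case 3: $d<8\log\log m$ and $|\Theta|>1$.}
Every point of $I$ lies in a subinterval of $\theta$-length one, and $|q'|\le q$.
Since $\phi'=q$, it follows that
\begin{equation}
\max_Iq\le\e|\Phi|,\qquad\int_Iq^2\omega\,\dd s\le\e\Phi^2 .
\label{eq:harnack}
\end{equation}
Let $\Pi=b(1+q^2)+qq'$, so that $\Pi=\Oh(\sigma q^2)$.
By \eqref{eq:gz}, $\ip{g_z}u=P$ and $\ip{g_z}{u'}=-R\Pi$.
Together with \eqref{eq:R}, this gives
\[
\dot\delta=\rho(\dot P+R\omega\Pi)+\dot\gamma w,\qquad
\dot P=-N+2R\omega\Pi,
\]
where
\[
N=R(1+q^2)\bigl(2\dot\Lambda-\dot S/S\bigr)+\tfrac{\dd}{\dd t}(\ddot\rho+a\dot\rho).
\]
The first term of $N$ is positive, and the second is $\simeq\frac4{27}a^3\rho$. So $N>0$.
By \eqref{eq:D}, $D(t,\tau)=\ip{g(\tau)-g(t)}{x(\tau)}-\int_t^\tau\dot\delta\,\dd s$.
Substituting the formulas above, we obtain
\begin{align}
D(t,\tau)={}&\rho(\tau)\bigl(P(t)-\ip{g_z(t)}{u(\tau)}\bigr)
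+\int_t^\tau\bigl[N(\rho-\rho(\tau))-\dot\gamma\,(w-w(\tau))\bigr]\dd s\notag\\
&+\int_t^\tau R\omega\Pi\,\bigl(2\rho(\tau)-3\rho\bigr)\,\dd s .
\label{eq:split}
\end{align}
The first integral is non-negative for either order of $t$ and $\tau$,
because $\rho$ and $w$ decrease, $N>0$ and $\dot\gamma<0$.
By \eqref{eq:harnack}, the second integral is
\[
\Oh\bigl(\sigma(m)(\log m)^8\bigr)R(t)\rho(\tau)\Phi^2=\oh(1)R(t)\rho(\tau)\Phi^2 .
\]
For the first term of \eqref{eq:split}, use
$u(\tau)=\e^{\ii\Theta}(\cos\Phi\,u(t)+\sin\Phi\,v(t))$.
With all coefficients evaluated at $t$,
\begin{align*}
P-\ip{g_z}{u(\tau)}={}&P(1-\cos\Theta\cos\Phi)\\
&+R\bigl[b\sin\Theta\cos\Phi+(bq+q')\cos\Theta\sin\Phi+2q\sin\Theta\sin\Phi\bigr].
\end{align*}
By \eqref{eq:small} and \eqref{eq:harnack}, the first two terms in the bracket are $\Oh(\sigma\Phi^2)$.
The third is at most $q(\sin^2\Theta+\Phi^2)$ in absolute value.
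Finally, $P\sim R$ and $1-\cos\Theta\cos\Phi\ge\frac12(\sin^2\Theta+\sin^2\Phi)$.
In view of \eqref{eq:Phi}, we conclude that
\[
D(t,\tau)\ge\bigl(\tfrac12-\oh(1)\bigr)R(t)\rho(\tau)\bigl(\sin^2\Theta+\Phi^2\bigr)>0 .\qedhere
\]
\end{proof}

It remains to extend the data to a function with the required growth.
We use convex envelopes, following the method of \cite{KK,AM}.
For $n\ge5$, regard $\R^5$ as a subspace of $\R^n$.

\begin{lem}\label{lem:extension}
For $n\ge5$, there is $f\in\mathcal G_{\mu,\beta}(\R^n)$ with $x_*=0$ and $f_*=0$
such that $\nabla f$ is locally Lipschitz on $\R^n\setminus\{0\}$ and,
for all large $t$,
\[
f(x(t))=F(t),\qquad\nabla f(x(t))=g(t).
\]
\end{lem}

\begin{proof}
The function $\psi$ is convex and increasing on some interval $[0,s_0]$,
and $\psi''$ is bounded on $[s_0,\infty)$.
Let $\Psi=\psi$ on $[0,s_0]$, and let
$\Psi(s)=\psi(s_0)+\psi'(s_0)(s-s_0)+C(s-s_0)^2$ for $s>s_0$.
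For large $C$, the function $\Psi$ is convex and increasing, and $\Psi\ge\psi$.
Increase $T$ so that $\|x\|\le s_0$, $\delta>0$ and $\psi(\|x\|)<F$ on $[T,\infty)$.

Since $S\to0$, both $g$ and $\delta$ extend continuously to $[T,\infty]$
with the value zero at $\infty$. Define the convex function
\[
f_0(p)=\max\Bigl\{\Psi(\|p\|),\ \max_{t\in[T,\infty]}\bigl(\ip{g(t)}p-\delta(t)\bigr)\Bigr\}.
\]
Then $f_0(0)=0$.
On the set of $t$ where $\|g(t)\|$ is at least a given positive number,
$\delta$ has a positive minimum. Hence $f_0(p)=\oh(\|p\|)$ as $p\to0$.

Let $\tau>T$ and $p=x(\tau)$.
By \eqref{eq:D}, the expression in the inner maximum is $F(\tau)-D(t,\tau)$ for finite $t$.
By Lemma~\ref{lem:interpolation}, the maximum is attained only at $t=\tau$,
where the second $t$-derivative is $-\ip{\dot g(\tau)}{\dot x(\tau)}<0$.
Also $\Psi(\|p\|)<F(\tau)$.
Compactness and the implicit function theorem show that $f_0$ is $\mathrm C^\infty$ near $x(\tau)$,
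with $f_0(x(\tau))=F(\tau)$ and $\nabla f_0(x(\tau))=g(\tau)$.

The set $\Gamma=\{0\}\cup\{x(t):t\ge T+1\}$ is compact.
Choose a smooth function $\chi:\R^n\to[0,1]$ whose zero set is $\Gamma$,
and a smooth even probability density $J$ with compact support. Put
\[
G(p)=\int f_0\bigl(p+\chi(p)\zeta\bigr)J(\zeta)\,\dd\zeta .
\]
Then $G=f_0$ on $\Gamma$, and $G\ge f_0$ by Jensen's inequality.
The function $G$ is smooth outside $\Gamma$, by a change of variables.
It is smooth near $\Gamma\setminus\{0\}$ because $f_0$ is.
Since $\chi(p)=\Oh(\|p\|)$, we also have $G(p)=\oh(\|p\|)$ as $p\to0$.

Let $f$ be the convex envelope of $G$. Then $f_0\le f\le G$.
So $f$ has the required growth, is differentiable at $0$,
and has the required values and gradients on $\Gamma$.

Finally, let $p$ range over a compact set $Q\subset\R^n\setminus\{0\}$.
As $G$ is continuous and superlinear, there is a convex combination
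$p=\sum_i\lambda_ip_i$ of at most $n+1$ points, with $\lambda_i>0$ and
$f(p)=\sum_i\lambda_iG(p_i)$ \cite{BH}.
At each $p_i$, the function $G$ touches every affine minorant of $f$ that is exact at $p$.
Therefore the $p_i$ are bounded uniformly for $p\in Q$.
Some index satisfies $\lambda_i\|p_i\|\ge\|p\|/(n+1)$,
so $\lambda_i$ and $\|p_i\|$ are bounded below in terms of $Q$.
Moving only this point gives, for small $\zeta$,
\[
f(p+\zeta)+f(p-\zeta)-2f(p)
\le\lambda_i\bigl[G(p_i+\zeta/\lambda_i)+G(p_i-\zeta/\lambda_i)-2G(p_i)\bigr]
\le C_Q\|\zeta\|^2 .
\]
Since $f$ is convex, it is differentiable with a locally Lipschitz gradient on $\R^n\setminus\{0\}$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $n\ge5$, $r>0$, $0<\alpha<1$, $\mu>0$ and $\beta_*\le\beta<2\alpha/(1-\alpha)$.
There are $f\in\mathcal G_{\mu,\beta}(\R^n)$, with $\nabla f$ locally Lipschitz away from $x_*$,
and a solution of \eqref{eq:ode} such that
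\[
f(x(t))-f_*=\exp\Bigl(-\frac23A(t)+(1+\oh(1))B(t)\Bigr)\qquad(t\to\infty).
\]
In particular, $\e^{\frac23A(t)}(f(x(t))-f_*)\to\infty$.
\end{thm}

\begin{proof}
Take $f$ from Lemma~\ref{lem:extension}.
By the definition of $g$, the curve $x$ solves \eqref{eq:ode} on some interval $[T_1,\infty)$.
A differentiable convex function is $\mathrm C^1$,
so Peano's theorem continues this solution backward.
The energy $E=f(x)+\frac12\|\dot x\|^2$ satisfies $\dot E\ge-2aE$,
and hence $E(t)\le\e^{2A(T_1)}E(T_1)$ for $t\le T_1$.
As $f$ is coercive, the solution extends to $(0,\infty)$.
By Lemma~\ref{lem:asymptotics}, $f(x(t))=F(t)\sim\e^{-\frac23A+B-2H}$,
where $H=\oh(B)$ and $B\to\infty$.
\end{proof}

\begin{thm}\label{thm:threshold}
Let $n\ge5$, $r>0$, $0<\alpha<1$, $\mu>0$ and $\beta\in\R$.
The rate \eqref{eq:rate} holds for every $f\in\mathcal G_{\mu,\beta}(\R^n)$
and every solution of \eqref{eq:ode} if and only if
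\[
\beta<\frac{3\alpha-1}{1-\alpha}.
\]
For quadratic growth, this condition reads $\alpha>1/3$.
It is sufficient in every dimension $n\ge1$.
\end{thm}

\begin{proof}
If $\beta<\beta_*$, then $B$ is bounded, and Theorem~\ref{thm:upper} gives \eqref{eq:rate}.
If $\beta\ge\beta_*$, then $\mathcal G_{\mu,\beta}\supset\mathcal G_{\mu,\beta_*}$,
and Theorem~\ref{thm:lower} with $\beta_*$ gives a counterexample.
\end{proof}

\begin{rem}
The non-negativity of \eqref{eq:quantity} is not what limits the result of \cite{TT26}.
For $\beta=0$ and $\alpha\le1/3$, this quantity is non-negative on all of $\R^n$ for large $t$,
and yet \eqref{eq:rate} fails in our example.
What fails is the monotonicity of the Lyapunov function.
Strong convexity bounds $\ip{\nabla f}x-f$ below by $\frac\mu2\|x\|^2$,
whereas in the example this gap is only $\oh(a^2\|x\|^2)$.
\end{rem}

\begin{rem}
In the example, $\|\nabla f(x(t))\|/\|x(t)\|\sim S/w\to\infty$,
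so $\nabla f$ is not Lipschitz at the minimizer.
This is allowed in \cite{TT26}.
Theorem~\ref{thm:lower} makes no claim about functions with a Lipschitz gradient,
for which quadratic growth implies an additional flatness property \cite[Lemma~2.6]{ADR19}.
\end{rem}

\section{Conclusion}

We determined how far strong convexity can be weakened in the rate \eqref{eq:rate},
within the classes $\mathcal G_{\mu,\beta}(\R^n)$ with $n\ge5$.
The rate survives exactly for $\beta<(3\alpha-1)/(1-\alpha)$.
From this threshold up to, but not including, $2\alpha/(1-\alpha)$,
the worst case is \eqref{eq:main}.
Since this rate is attained by an actual trajectory,
no other Lyapunov function can lower the constant $8/81$ in \eqref{eq:B}.

Our construction uses five dimensions, and we have not determined the threshold for $n\le4$.
The exact size of the term $\oh(B)$ and the worst-case rate for
$\beta\ge2\alpha/(1-\alpha)$ are also left open.

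\end{document}
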